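# Heavy-Ball Hard Thresholding Pursuit for Sparse Phase Retrieval: Local Convergence for All Parameters and Recovery from Weakly Correlated Starts

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Zhou, Sun and Tang analyzed heavy-ball hard thresholding pursuit for sparse phase retrieval (SPR-HBHTP) when the initial relative error is at most 1/8 and the stepsize $\alpha$ and momentum $\beta$ lie in a bounded triangle. We relax both requirements for $m$ noiseless real Gaussian measurements. Let $s$ be the thresholding level and $L=s\log(en/s)$. First, local linear convergence and finite termination hold for every $\alpha>0$ and $\beta\ge0$ with $O(L)$ measurements, where the radius and the constants depend on the parameters. Second, suppose that the signal and a start of bounded relative norm together occupy at most $s$ coordinates. Then an initial correlation of order $\sqrt{L/m}$ suffices for exact recovery. This holds for constant parameters in an explicit region. It also holds for all parameters, with any prescribed probability below one, if they receive arbitrarily small random perturbations in each iteration. Third, without the support condition, the correlation threshold in the explicit region is of order $(L/m)^{1/6}$. The lower bound assumes $2\le s\le n/4$ and $m\gtrsim L\log^9n$.

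**Keywords:** sparse phase retrieval; heavy-ball method; hard thresholding pursuit; basin of attraction

**MSC:** 90C26; 65K05; 94A12

## 1. Introduction

Sparse phase retrieval asks for a vector $x\in\mathbb R^n$ with at most $s$ nonzero entries, given the magnitudes

$$y=|Ax|,\qquad A=m^{-1/2}[a_1\ \cdots\ a_m]^T.\tag{1}$$

Models of this kind come from optical imaging [1]. In this paper the $a_i$ are independent standard Gaussian vectors, $n\ge2$, and $L:=s\log(en/s)$.

Most provable nonconvex methods refine a separately computed initial point. Examples are SPARTA [2], CoPRAM [3], projected gradient descent [4], hard thresholding pursuit (SPR-HTP) [5], Newton-type methods [6,7], and the instance-optimal method of Chen and Maleki [8]. Their guarantees assume an initial relative error below a small constant. The standard spectral initialization achieves this with $O(s^2\log n)$ measurements [3], and fewer suffice for signals with large entries [9–11]. Without a sparsity constraint, alternating minimization is known to amplify a small initial correlation [12–14]. Those analyses involve no thresholding step, which can discard the coordinates that carry the correlation.

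Li, Zhou, Sun and Tang [15] added Polyak's momentum [16] to SPR-HTP, building on the compressed sensing algorithms of [17,18]. Their main theorem gives linear convergence from relative error $\lambda_0\le1/8$. Its conditions (13) and (14) imply

$$|1-\alpha+\beta|+\beta<\frac1{\sqrt2},\qquad \lambda_0\le\lambda(\alpha,\beta):=\min\Big\{\frac18,\ \frac{1-\sqrt2(|1-\alpha+\beta|+\beta)}{2+2\sqrt2\,\alpha}\Big\}.\tag{2}$$

This excludes $(\alpha,\beta)=(2,0.7)$, the pair used in their algorithm comparisons. Their probability bound also tends to zero as the iteration count grows.

We obtain the following improvements. Here $\rho$ is a lower bound on the absolute cosine of the angle between the start and $x$.

1. Local convergence holds for every $\alpha>0$ and $\beta\ge0$, on one event for all signals and all iterations. On the triangle (2), the radius is at least $\lambda(\alpha,\beta)$ (Theorem 1).
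2. Suppose that the start has bounded relative norm and that its support and that of $x$ together contain at most $s$ indices. Then $m\gtrsim\rho^{-2}L$ measurements give exact recovery. This holds for all parameters under small random perturbations (Theorem 2), and for constant parameters in an explicit region (Theorem 3a).
3. In that region, $m\gtrsim\rho^{-6}L$ suffices without the support condition (Theorem 3b). Spurious fixed points show that the exponent 6 is sharp when $2\le s\le n/4$ and $m\gtrsim L\log^9n$ (Theorem 4).

The support condition is met by thresholding at twice the sparsity of the signal and the start. Enlarging the thresholding level is a known device for the truncated power method [10,19]. For SPR-HBHTP, our results show that it lowers the required correlation from $(L/m)^{1/6}$ to at most order $(L/m)^{1/2}$. To our knowledge, no earlier guarantee for SPR-HTP or SPR-HBHTP allows a vanishing initial correlation.

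Section 2 fixes the notation and the algorithm. Section 3 contains the theorems and proofs, and Section 4 lists the remaining questions.

## 2. Preliminary and Algorithms

### 2.1. Notations

Let $\Sigma_s$ be the set of $s$-sparse vectors, $\mathbf e_j$ the $j$th coordinate vector, and $A_j$ the $j$th column of $A$. The vector $v_T$ agrees with $v$ on $T$ and vanishes elsewhere. The Euclidean norm is $\|\cdot\|$, the entrywise product is $\odot$, and $\hat z=z/\|z\|$. Put

$$\|v\|_*=\max_{|T|\le2s}\|v_T\|,\qquad \|B\|_*=\sup\{v^TBv':v,v'\in\Sigma_{2s},\ \|v\|=\|v'\|=1\}.$$

The signal $x$ is always nonzero. We write $\operatorname{cor}(z)=|\langle\hat x,\hat z\rangle|$, with $\operatorname{cor}(0)=0$. The positive constants $c,C$ may change from line to line.

### 2.2. The Algorithm

**Algorithm 1** (SPR-HBHTP [15], with parameters allowed to vary).

Input: $A$, $y$, points $x^0,x^1\in\Sigma_s$, and parameters $\alpha_k>0$, $\beta_k\ge0$. For $k=1,2,\dots$:

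1. Set $y^{k+1}=y\odot\operatorname{sgn}(Ax^k)$.
2. Set $u^k=x^k+\alpha_kA^T(y^{k+1}-Ax^k)+\beta_k(x^k-x^{k-1})$.
3. Let $S_{k+1}$ be the support of a best $s$-term approximation of $u^k$.
4. Let $x^{k+1}$ minimize $\|Az-y^{k+1}\|$ subject to $\operatorname{supp}z\subseteq S_{k+1}$.

Constant parameters and $x^1=x^0$ give the iteration of [15]. If also $\beta=0$, it is SPR-HTP. We write $\omega_k=1-\alpha_k+\beta_k$ and $\rho_k=\operatorname{cor}(x^k)$. By homogeneity, all lemmas and proofs assume $\|x\|=1$.

## 3. Convergence Analysis

We begin with four lemmas. For a standard Gaussian vector $a$, define

$$F(z)=\mathbb E\big[|a^Tx|\operatorname{sgn}(a^Tz)\,a\big],\quad h(t)=\tfrac2\pi\big(t\arcsin t+\sqrt{1-t^2}\big),\quad V(t)=h(\sqrt t)^2-\tfrac4{\pi^2}.$$

The map $F$ is the known population update of alternating minimization; see [14]. It is unchanged when $x$ is replaced by $-x$.

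**Lemma 1.** *Let $z\ne0$ and $t=\langle x,\hat z\rangle\ge0$.*

*(i) $F(z)=h'(t)x+\frac2\pi\sqrt{1-t^2}\,\hat z=h(t)\hat z+h'(t)(x-t\hat z)$. Moreover, $\langle F(z),v\rangle\le h(\operatorname{cor}v)\|v\|$ for every $v$.*

*(ii) $2/\pi\le h\le1$ and $2t/\pi\le h'(t)\le t$. The function $V$ is convex, $V(0)=0$, and $4/\pi^2\le V'\le1$.*

*(iii) Let $z,z'$ make an angle $\theta$, and let $\chi$ be the indicator of $(a^Tz)(a^Tz')\le0$. For unit $v$, $\mathbb E[\chi(a^Tv)^2]\le2\theta/\pi$ and $\mathbb E[\chi(a^Tv)^4]\le C\theta$.*

**Proof of Lemma 1.** The formula in (i) is an integral in polar coordinates in a plane containing $x$ and $z$. Also, $\langle F(z),v\rangle\le\mathbb E|a^Tx||a^Tv|=\langle F(v),v\rangle$. Part (ii) follows from $h'(t)=\frac2\pi\arcsin t$ and from the fact that $V'(t^2)=h(t)h'(t)/t$ is increasing.

For (iii), condition on the direction of the projection of $a$ onto a plane containing $z,z'$. This direction determines $\chi$, whose mean is $\theta/\pi$. The conditional second moment of $a^Tv$ is at most 2, and its conditional fourth moment is bounded. ∎

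For nonzero $w,z\in\Sigma_s$, put

$$M(w,z)=\frac1m\sum_i\operatorname{sgn}(a_i^Tw)\operatorname{sgn}(a_i^Tz)\,a_ia_i^T,\qquad M^\circ=M-\mathbb EM.$$

Then $A^T(y\odot\operatorname{sgn}(Az))=M(x,z)x=F(z)+M^\circ(x,z)x$. Let $\mathcal E(\delta)$ be the event that $\|A^TA-I\|_*\le\delta$ and $\|M^\circ(w,z)\|_*\le\delta$ for all such $w,z$.

**Lemma 2.** *There is an absolute constant $C_0\ge1$ with the following property. Let $0<\delta\le\Delta\le1$ and $m\ge C_0\delta^{-2}L$. With probability at least $1-e^{-\delta^2m/C_0}$,*

$$\|M^\circ(w,z)-M^\circ(w,z')\|_*\le\delta\Delta^{1/3}\tag{3}$$

*for all nonzero $w,z,z'\in\Sigma_s$ with $\angle(z,z')\le\pi\Delta$. The same probability bound holds for $\mathcal E(\delta)$.*

**Proof of Lemma 2.** We use two published inequalities. Consider a class of functions with envelope $H\le U$ and second moments at most $\sigma^2\le\mathbb EH^2$. Suppose that its $L^2(\mathbb Q)$ covering numbers at radius $r\|H\|_{L^2(\mathbb Q)}$ are at most $(C/r)^d$, for all $r\in(0,1]$ and all probability measures $\mathbb Q$. Let $Z$ be the supremum over the class of the absolute difference between empirical and true means. Put $\ell=\log(C\|H\|_{L^2}/\sigma)$. By [20, Corollary 5.1],

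$$\mathbb EZ\le C\big(\sigma\sqrt{d\ell/m}+Ud\ell/m\big).$$

By Talagrand's inequality [21], $Z\le2\mathbb EZ+C(\sigma\sqrt{t/m}+Ut/m)$ with probability at least $1-e^{-t}$.

Put $\varepsilon=\delta/\sqrt{C_0}$, so that $L\le\varepsilon^2m$, and put $\tau=16\log(e/\varepsilon)$. Fix unit vectors $v,v'$, and let $\xi=(a^Tv)(a^Tv')$ and $\xi'=\xi\mathbf 1_{|\xi|\le\tau}$. Consider the functions

$$\xi'\operatorname{sgn}(a^Tw)\big(\operatorname{sgn}(a^Tz)-\operatorname{sgn}(a^Tz')\big).$$

By Lemma 1(iii) we may take $\sigma^2=C\Delta$, with envelope $H=2|\xi'|+C$. Homogeneous halfspaces on a fixed set of $s$ coordinates have VC dimension $s$. The covering bound [22, Theorem 2.6.4], applied to the measure proportional to $\xi'^2\,d\mathbb Q$, and a union over supports give $d=CL$. Take $t=C_1\varepsilon^2m$ with $C_1$ absolute. Since $\varepsilon\le\Delta$, with probability at least $1-e^{-t}$,

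$$Z\le C\big(\varepsilon\sqrt{\Delta\log(e/\Delta)}+\varepsilon^2\log^2(e/\varepsilon)\big)\le C\varepsilon\Delta^{1/3}.$$

For the remainder $Y=|\xi-\xi'|$, the bound $\mathbb Ee^{|\xi|/4}\le\sqrt2$ gives $\mathbb Ee^{Y/8}\le1+\varepsilon^2$. Hence its true and empirical means are both at most $C\varepsilon^2$, with probability at least $1-e^{-t}$.

Now take a union bound over $v,v'$ in $1/4$-nets of the unit spheres of all supports of size at most $2s$. There are at most $e^{CL}$ pairs. Choosing $C_1$ and then $C_0$ large proves (3). For the last claim, take $\Delta=1$ and $z'=-z$, and note that $A^TA=M(\mathbf e_1,\mathbf e_1)$ almost surely. ∎

The next lemma is the standard support comparison from [17].

**Lemma 3.** *Suppose that a positive multiple of $u^k$ equals $v+d$. Then for $S=S_{k+1}$ and $|T|\le s$,*

$$\|v_{T\setminus S}\|\le\|v_{S\setminus T}\|+\sqrt2\|d\|_*.$$

**Proof of Lemma 3.** The choice of $S$ gives $\|u^k_{T\setminus S}\|\le\|u^k_{S\setminus T}\|$. Apply the triangle inequality on these two disjoint sets. ∎

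**Lemma 4.** *Assume $\mathcal E(\delta)$ with $\delta\le1/3$, and let $x^k\ne0$.*

*(i) We have $\|x^{k+1}-F(x^k)_{S_{k+1}}\|\le3\delta$ and $\|x^{k+1}\|\le h(\rho_{k+1})+3\delta\le2$. The vector*

$$\bar u^k:=\alpha_kF(x^k)+\omega_kx^k-\beta_kx^{k-1}$$

*satisfies $\|u^k-\bar u^k\|_*\le\alpha_k(1+\|x^k\|)\delta$.*

*(ii) If $E=\|x^k-x\|\le1/8$, then $\|A^T(y^{k+1}-Ax)\|_*\le(1.3E+2\delta)E$.*

**Proof of Lemma 4.** Since $\|Ax^{k+1}\|\le\|y\|$, we have $\|x^{k+1}\|\le2$. The normal equations then give the first bound in (i). Taking the inner product with $x^{k+1}$ and using Lemma 1(i) gives the second. The bound on $u^k-\bar u^k$ follows from the definition of $\mathcal E(\delta)$.

For (ii), put $W=A^TA-M(x,x^k)$, so that $A^T(y^{k+1}-Ax)=-Wx$. This matrix is a nonnegative combination of those $a_ia_i^T$ for which $(a_i^Tx)(a_i^Tx^k)\le0$. As in [4,5], these rows satisfy $|a_i^Tx|\le|a_i^T(x-x^k)|$. Thus $x^TWx\le\|W\|_*E^2$, and the Cauchy–Schwarz inequality for $W$ gives $\|Wx\|_*\le\|W\|_*E$. Finally, Lemma 1(iii) gives $\|W\|_*\le\frac4\pi\arcsin E+2\delta\le1.3E+2\delta$. ∎

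**Theorem 1.** (Local convergence).

*(i) There is an absolute constant $C$ such that, for $\kappa\ge2$ and $m\ge C\kappa^2L$, the following holds with probability at least $1-e^{-m/(C\kappa^2)}$. Let $x,x^0,x^1\in\Sigma_s$ and the parameters be arbitrary subject to*

$$1+\alpha_k+\beta_k\le\kappa\min\{1,\alpha_k\},\qquad E:=\max_{i=0,1}\|x^i-x\|\le(13\kappa)^{-4}\|x\|.$$

*Then $\|x^k-x\|\le432\kappa^32^{-k}E$ for all $k$, and $x^k=x$ for all large $k$.*

*(ii) For constant parameters in the triangle (2), linear convergence and finite termination hold whenever $E\le\lambda(\alpha,\beta)\|x\|$. Here $m\ge CL$ and the probability is at least $1-e^{-m/C}$, with $C=C(\alpha,\beta)$.*

**Proof of Theorem 1.** Work on $\mathcal E(\delta)$ and write $E_k=\|x^k-x\|$. Suppose that $E_0,\dots,E_k\le\Lambda\le1/8$, and put $\varepsilon=1.3\Lambda+3\delta$. Lemma 4(ii) gives

$$u^k=x+\omega_k(x^k-x)-\beta_k(x^{k-1}-x)+\alpha_k\nu^k,\qquad\|\nu^k\|_*\le\varepsilon E_k.\tag{4}$$

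Together with the normal equations, it also gives

$$\|x^{k+1}-x_{S_{k+1}}\|\le\delta E_{k+1}+\varepsilon E_k.\tag{5}$$

Apply Lemma 3 with $v=x$ and $T=\operatorname{supp}x$, and add (5):

$$(1-\delta)E_{k+1}\le\big[\sqrt2(|\omega_k|+\beta_k)+(1+\sqrt2\alpha_k)\varepsilon\big]\max\{E_k,E_{k-1}\}.\tag{6}$$

This is the type of recursion used in [15]. It does not contract for large parameters.

For $k\ge3$, however, both $x^k$ and $x^{k-1}$ are least-squares solutions. Substituting (5) into (4) gives $u^k=d^k\odot x+r^k$, where

$$\|r^k\|_*\le4(1+\alpha_k+\beta_k)\,\varepsilon\max\{E_k,E_{k-1},E_{k-2}\}$$

and

$$d^k_j=\begin{cases}1,&j\in S_k\cap S_{k-1},\\1+\beta_k,&j\in S_k\setminus S_{k-1},\\\alpha_k-\beta_k,&j\in S_{k-1}\setminus S_k,\\\alpha_k,&\text{otherwise.}\end{cases}$$

Lemma 3 gives $\|(d^k\odot x)_{S_{k+1}^c}\|\le\sqrt2\|r^k\|_*$. In particular, $\|x_{S_k\setminus S_{k+1}}\|\le\sqrt2\|r^k\|_*$. The only weight that can vanish is the one on $S_{k-1}\setminus S_k$, and this set is controlled by the last bound at the previous step. So for $k\ge4$,

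$$\|x_{S_{k+1}^c}\|\le\frac{\sqrt2\|r^k\|_*}{\min\{1,\alpha_k\}}+\sqrt2\|r^{k-1}\|_*\le8\sqrt2\,\kappa\varepsilon\max_{0\le i\le3}E_{k-i}.\tag{7}$$

Take $\Lambda=1/(1000\kappa)$ and $\delta=1/(2000\kappa)$. By (6), $E_2,E_3,E_4\le(3\kappa)^3E\le\Lambda$. By (5) and (7), $E_{k+1}\le\frac1{16}\max_{0\le i\le3}E_{k-i}$ for $k\ge4$. Induction gives the rate in (i).

It follows that $u^k\to x$. For large $k$ we therefore have $\operatorname{supp}x\subseteq S_{k+1}$ and $y^{k+1}=Ax$, so $x^{k+1}=x$.

For (ii), take $\Lambda=\lambda(\alpha,\beta)$. Then (6) is a strict contraction for small $\delta$, so the hypothesis of (i) holds after a bounded number of steps. Lemma 2 gives the probabilities. ∎

### 3.1. Weakly Correlated Starts with Arbitrary Parameters

From now on $x^1=x^0$. The support condition is

$$|\operatorname{supp}x\cup\operatorname{supp}x^0|\le s.\tag{8}$$

Under (8), a significant coordinate can be lost only through a near cancellation in $u^k$. Small random changes in the parameters make such cancellations rare.

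**Theorem 2.** (Perturbed parameters). *Fix $\alpha>0$, $\beta\ge0$, $R\ge2$ and $\gamma,\eta\in(0,1)$. There is a constant $C$, depending only on these numbers, with the following property. If $\rho\in(0,1]$ and $m\ge C\rho^{-2}L$, then with probability at least $1-e^{-\rho^2m/C}$ the next statement holds for all $x,x^0$ satisfying (8), $\|x^0\|\le R\|x\|$ and $\operatorname{cor}(x^0)\ge\rho$.*

*Draw the pairs $(\alpha_k,\beta_k)$ independently and uniformly from $[\alpha,\alpha+\gamma]\times[\beta,\beta+\gamma]$. With probability at least $1-\eta$ over these draws, two consecutive iterates among the first $C\log(e/\rho)$ satisfy the hypothesis of Theorem 1(i) for $x$ or $-x$, and the algorithm recovers that vector exactly.*

**Proof of Theorem 2.** Work on $\mathcal E(\delta)$ and assume $\langle x,x^0\rangle>0$. Let $\Omega$ be the union in (8), and put $J_k=\|x^k_{\Omega^c}\|$. In this proof $c,C$ depend only on $\alpha,\beta,\gamma,R$. Fix a small $\varepsilon\le1/100$ and put $N=1+\lceil\log_{3/2}(1/(\varepsilon\rho))\rceil$. We will show that

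$$\|x^{k+1}-F(x^k)\|\le\varepsilon\rho_k\qquad(1\le k\le N+1).\tag{9}$$

*Step 1: consequences of (9).* Write $\rho_k=\sin\varphi_k$. The components of $F(x^k)$ along and orthogonal to $x$ have lengths $\frac2\pi(\varphi_k+\sin\varphi_k\cos\varphi_k)$ and $\frac2\pi\cos^2\varphi_k$. So (9) at step $k$ keeps $\langle x,x^{k+1}\rangle$ positive and gives

$$\tan\varphi_{k+1}\ge\frac{\sin\varphi_k(1+\cos\varphi_k-2\varepsilon)}{\cos^2\varphi_k+2\varepsilon}\ge\min\Big\{\frac32\tan\varphi_k,\ \frac1{24\varepsilon}\Big\}.\tag{10}$$

The two terms correspond to $\cos^2\varphi_k\ge10\varepsilon$ and $\cos^2\varphi_k<10\varepsilon$. Hence (9) implies that $x^{N+1}$ and $x^{N+2}$ are within $C\varepsilon$ of $x$. We fix $\varepsilon$ so that Theorem 1(i) then applies, with $\kappa=(3+\alpha+\beta)/\min\{1,\alpha\}$.

Now suppose that (9) holds before step $k\le N+1$. For $2\le i\le k$ we have $\|x^i\|\ge2/\pi-\varepsilon$, and so $\|F(x^i)_{\Omega^c}\|\le1.1J_i$. For $i=1$ both sides vanish. Lemma 4 gives $J_{i+1}\le1.1J_i+3\delta$. With (10), this yields

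$$J_k+J_{k-1}+\delta\le C\delta\,(1.1)^k,\qquad\rho_k\ge c\varepsilon\rho\,(1.5)^k.\tag{11}$$

Put $z=\hat x^k$. For $k\ge2$, Lemma 1 and (9) give $\|z-\hat x^{k-1}\|\le C\rho_{k-1}$, and (10) gives $\rho_{k-1}\le2\rho_k$. Thus

$$x^{k-1}=\|x^{k-1}\|z+f,\qquad\|f\|\le C\rho_k.$$

For $k=1$ this holds with $f=0$.

*Step 2: cancellations are unlikely.* For any real numbers $p,g,d$ and $0<t<1/4$,

$$\mathbb P\big(|p+\alpha_kg+\beta_kd|<t|p+g|\big)\le Ct.\tag{12}$$

Indeed, put $b=\max\{|g|,|d|\}$. If $|p|\ge2(\alpha+\beta+2)b$, the event is empty. Otherwise $|p+g|\le Cb$, and $p+\alpha_kg+\beta_kd$ has density at most $1/(\gamma b)$.

*Step 3: the inductive step.* Condition on the past, and write $F=F(x^k)=h'(\rho_k)x+bz$. Then

$$\bar u^k=\mu z+\alpha_kh'(\rho_k)x-\beta_kf,\qquad\mu=\|x^k\|+\alpha_k(b-\|x^k\|)+\beta_k(\|x^k\|-\|x^{k-1}\|).$$

Put $w_j=h'(\rho_k)|x_j|+|f_j|$, so that $\|w\|\le C\rho_k$. Let $t=t_k:=\tau(11/15)^{k/6}$ for a small $\tau$, and let

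$$B=\{j:|\bar u_j^k|<t^5|F_j|\}.$$

By (12), $\mathbb P(|\mu|<tb)\le Ct$ and $\mathbb E\|w_B\|^2\le Ct^5\rho_k^2$. So with conditional probability at least $1-Ct$, we have both $|\mu|\ge tb$ and $\|w_B\|\le t^2\rho_k$. In that case every $j\in B$ satisfies

$$|F_j|\le w_j+|\mu z_j|/t\le t^4|F_j|+Cw_j/t,$$

and therefore $\|F_B\|\le Ct\rho_k$.

Lemma 3 with $T=\Omega$ gives $\|\bar u^k_{\Omega\setminus S_{k+1}}\|\le C(J_k+J_{k-1}+\delta)$. Outside $B$ we have $|F_j|\le t^{-5}|\bar u_j^k|$. Using (11), we obtain

$$\|x^{k+1}-F\|\le\|F_{S_{k+1}^c}\|+3\delta\le Ct\rho_k+Ct^{-5}\delta(1.1)^k\le Ct\rho_k,$$

provided that $\delta\le\varepsilon\tau^6\rho$. For small $\tau$ this proves (9) at step $k$, and the total failure probability is at most $C\sum_kt_k\le\eta$. Lemma 2, with $\delta$ a small multiple of $\rho$, completes the proof. ∎

**Remark 1.** The perturbation cannot simply be omitted. Take $s=1$, $\alpha>1$, $\beta=0$, $x=\mathbf e_1$ and $x^0=q\mathbf e_1$, where $q=\alpha\|A_1\|^2/(\alpha\|A_1\|^2-1)$. Work on $\mathcal E(\delta)$ with $\delta$ small. Then $u^1_1=0$, so almost surely $x^2$ is a nonzero multiple of some $\mathbf e_j$ with $j\ne1$. For every such iterate, Lemmas 1 and 4 show that $\bar u^k$ is a multiple of $\mathbf e_j$ of length at least $2/\pi-C\delta$. The support therefore stays $\{j\}$ forever.

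### 3.2. Weakly Correlated Starts with Constant Parameters

**Theorem 3.** (Constant parameters). *Fix $\alpha>0$, $\beta\ge0$ and $Q>1$ with*

$$6Q\max\{\beta,\alpha-1\}\le\alpha.\tag{13}$$

*There is $C=C(\alpha,\beta,Q)$ such that the following holds for every $\rho\in(0,1]$. Call $x,x^0\in\Sigma_s$ admissible if $\operatorname{cor}(x^0)\ge\rho$ and $\|x^0\|\le\frac2\pi Q\|x\|$.*

*(a) If $m\ge C\rho^{-2}L$, then with probability at least $1-e^{-\rho^2m/C}$, Algorithm 1 recovers $x$ or $-x$ exactly for all admissible pairs satisfying (8).*

*(b) If $m\ge C\rho^{-6}L$, then with probability at least $1-e^{-\rho^6m/C}$, it does so for all admissible pairs.*

*The hypothesis of Theorem 1(i) is reached within $C\log(e/\rho)$ iterations in (a), and within $C\rho^{-2}\log(e/\rho)$ iterations in (b).*

For SPR-HTP with $\alpha\le1$, every $Q$ is allowed. If the start is rescaled to norm $0.6\|y\|$, the theorem covers all $0<\alpha<6/5$ and $0\le\beta<\alpha/6$.

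The proof uses a potential based on the correlation. As is usual for inertial methods [23], it includes the squared length of the last step. Suppose $\rho_k>0$, choose the sign of $x$ so that $\langle x,x^k\rangle>0$, and define

$$\zeta^k=h(\rho_k)\hat x^k,\qquad g^k=F(x^k)-\zeta^k,\qquad\sigma_k=\frac{\rho_kh'(\rho_k)}{h(\rho_k)}\in[\rho_k^2/2,\,1].$$

By Lemma 1,

$$g^k\perp\zeta^k,\qquad h'(\rho_k)x=g^k+\sigma_k\zeta^k,\qquad\|g^k\|=h'(\rho_k)\sqrt{1-\rho_k^2}.\tag{14}$$

Put $p^0=0$ and

$$p^k=F(x^k)_{S_{k+1}}-\zeta^k,\qquad P_k^2=\|p^k\|^2+\|p^{k-1}\|^2,\qquad\Phi_k=V(\rho_k^2)-\tfrac14\|p^{k-1}\|^2.$$

In this subsection constants depend on $\alpha,\beta,Q$.

**Lemma 5.** *Assume (13), $\|x^0\|\le2Q/\pi$, and $\mathcal E(\delta)$ with $\delta\le c$. Suppose $\rho_1,\dots,\rho_k>0$. Let $\Omega\supseteq\operatorname{supp}x$ have at most $s$ elements, and put $J_k=\|(\hat x^k)_{\Omega^c}\|$. Then*

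$$\Phi_{k+1}-\Phi_k\ge cP_k^2-C\delta^2,\tag{15}$$

$$\rho_k\sqrt{1-\rho_k^2}\le C\big(\min\{J_k,P_k/\rho_k^2\}+P_k+\delta\big).\tag{16}$$

*If also $P_k\le c$, then*

$$J_{k+1}\le\exp\big(-\rho_k^2/2+CP_k^2+C\delta\big)J_k+C\delta.\tag{17}$$

**Proof of Lemma 5.** Drop the index $k$ from $\zeta,g,\sigma$, and evaluate $h,h'$ at $\rho_k$. Put

$$S=S_{k+1},\qquad D=\operatorname{supp}x^k\setminus S,\qquad G=\|g_S\|,\qquad P_-=\|p^{k-1}\|.$$

Then $p^k=g_S-\zeta_D$.

*Step 1: the thresholded vector.* We have $x^1=q_1\zeta^1$ with $0<q_1\le Q$. For $i\ge2$, Lemma 4 gives $x^i=q_i\zeta^i+O(\delta)$ with $0\le q_i\le1$, and also $x^i=\zeta^{i-1}+p^{i-1}+O(\delta)$. For $k\ge2$ it follows that $x^{k-1}=q_{k-1}(q_k\zeta-p^{k-1})+O(\delta)$. Hence

$$\|u^k/\alpha-v\|_*\le P_-/6+C\delta,\qquad v:=g+\mu\zeta,\tag{18}$$

where $\mu=1+(1-\alpha+\beta-\beta q_{k-1})q_k/\alpha$. For $k=1$, (18) holds with $\mu=1+(1-\alpha)q_1/\alpha$. In both cases (13) gives $5/6\le\mu\le C$.

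Lemma 3 with $T=\operatorname{supp}x^k$ now yields

$$\|v_D\|\le G+\tfrac{\sqrt2}6P_-+C\delta.\tag{19}$$

Outside $\operatorname{supp}x$, (14) gives $g=-\sigma\zeta$ and $v=(1-\mu/\sigma)g$. Put $t=\min\{1,|\mu/\sigma-1|\}$. Let $D'=D$ if $\mu\ge2\sigma$, and $D'=D\cap\operatorname{supp}x$ otherwise. Use (19) in the first case, and Lemma 3 with $T=\operatorname{supp}x$ in the second. In both cases,

$$\|v_{D'}\|\le tG+\tfrac{\sqrt2}6P_-+C\delta.\tag{20}$$

*Step 2: a scalar inequality.* We claim that

$$t^2\le(7/4-\sigma)(2\mu-\sigma-1/2).\tag{21}$$

If $\sigma\le5/12$, the right side is at least $\frac43\cdot\frac34=1$. Let $\sigma\ge5/12$. For $\mu\ge2\sigma$, the right side is at least $(7/4-\sigma)(3\sigma-1/2)$. This is concave in $\sigma$ and is at least 1 at $\sigma=5/12$ and at $\sigma=1$.

On $5/6\le\mu\le2\sigma$, the left side of (21) is convex in $\mu$ and the right side is affine. It therefore remains to check $\mu=5/6$. There we have

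$$t\le\tfrac34(7/4-\sigma),\qquad t\le\tfrac43(7/6-\sigma).$$

On $[5/12,5/6]$ both bounds hold because $t$ is convex in $\sigma$ with endpoint values 1 and 0. On $[5/6,1]$ they hold because $t\le1/6$. Their product is (21).

*Step 3: proof of (15).* Since $1-\rho_{k+1}^2$ is the squared distance from $x$ to the span of $x^{k+1}$, Lemma 4 and (14) give

$$h'^2(1-\rho_{k+1}^2)\le\|h'x-\sigma x^{k+1}\|^2\le\big((1-\sigma)G+3\sigma\delta\big)^2+\|(g+\sigma\zeta)_{S^c}\|^2.$$

Subtract this from $h'^2(1-\rho_k^2)=\|g\|^2$ and divide by $\sigma$. As $V$ is convex and $V'(\rho_k^2)=h'^2/\sigma$,

$$V(\rho_{k+1}^2)-V(\rho_k^2)\ge(2-\sigma)G^2-\sigma\|\zeta_D\|^2-2\langle g_D,\zeta_D\rangle-6\delta G-9\delta^2.$$

With $U^2=(7/4-\sigma)G^2+P_-^2/4$, this becomes

$$\Phi_{k+1}-\Phi_k\ge U^2+\sum_{j\in D}\big[-(\sigma+\tfrac14)\zeta_j^2-2g_j\zeta_j\big]-6\delta G-9\delta^2.$$

If $D\ne D'$, then $\sigma>5/12$, and each term with $j\in D\setminus D'$ equals $(\sigma-1/4)\zeta_j^2\ge\zeta_j^2/6$.

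Put $H=2\mu-\sigma-1/4\in[5/12,C]$ and $Z=\|\zeta_{D'}\|$. The terms with $j\in D'$ sum to at least $HZ^2-2Z\|v_{D'}\|$. By (20), the Cauchy–Schwarz inequality and (21),

$$\|v_{D'}\|\le\Big(\frac{t^2}{7/4-\sigma}+\frac29\Big)^{1/2}U+C\delta\le\sqrt{H-1/36}\;U+C\delta.$$

Finally,

$$U^2+HZ^2-2\sqrt{H-1/36}\;UZ\ge\frac{U^2+HZ^2}{72H}.$$

Thus $\Phi_{k+1}-\Phi_k\ge cP_k^2-C\delta P_k-C\delta^2$, which implies (15).

*Step 4: proof of (16) and (17).* Outside $\Omega$ we have $g=-\sigma\zeta$ and $v=(\mu-\sigma)\zeta$. Hence $\|v_{S\setminus\Omega}\|\le C\min\{J_k,G/\sigma\}$ and

$$\|g\|\le G+\|v_{\Omega\setminus S}\|+C\|\zeta_D\|.$$

Lemma 3 with $T=\Omega$, together with (14) and (18), gives (16).

By (19), $\|g_D\|\le C(P_k+\delta)$. Since $g\perp\zeta$,

$$\langle\zeta,p^k\rangle=-\langle\zeta_D,g_D\rangle-\|\zeta_D\|^2\ge-C(P_k^2+\delta).$$

It follows that $\|x^{k+1}\|\ge\langle\hat x^k,x^{k+1}\rangle\ge h-C(P_k^2+\delta)$. Also $\|x^{k+1}_{\Omega^c}\|\le(1-\sigma)hJ_k+3\delta$. Dividing gives (17). ∎

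**Proof of Theorem 3.** In (a), let $\delta=\varepsilon\rho$ and let $\Omega$ be the union in (8). In (b), let $\delta=\varepsilon\rho^3$ and $\Omega=\operatorname{supp}x$. The small constant $\varepsilon$ is chosen last. Work on $\mathcal E(\delta)$. Lemma 1 gives

$$\Phi_1\ge0.4\rho^2,\qquad\Phi_k\le\rho_k^2\le C(\Phi_k+P_k^2).$$

*Stage 1.* Fix a small constant $w>0$, and let $T$ be the first index with $\Phi_T>w$, or infinity if there is none. We show by induction that $\Phi_{k+1}\ge\Phi_k$ whenever $k+1<T$, and we bound $T$.

Under the induction hypothesis, (15) gives $P_j^2\le C(w+\delta^2)$ for $j\le k$. So (17) applies and $0.4\rho^2\le\rho_j^2\le1/2$. Moreover, the sum of $P_j^2$ over any $\ell$ consecutive such indices is at most $C(1+\ell\delta^2)$. From (15) and (16),

$$\Phi_{k+1}-\Phi_k\ge c_1\Phi_k-C(J_k^2+\delta^2),\qquad\Phi_{k+1}-\Phi_k\ge c\rho_k^6-C\delta^2.\tag{22}$$

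In (a), $J_1=0$, so (17) gives $J_k\le C\delta ke^{C\delta k}$. Include the bound $\Phi_k\ge(1+c_1/2)^{k-1}\Phi_1$ in the induction. For small $\varepsilon$, it gives $J_k^2+\delta^2\le C\varepsilon^2\Phi_k$. The first inequality in (22) then yields $\Phi_{k+1}\ge(1+c_1/2)\Phi_k$. Hence $T\le C\log(e/\rho)$.

In (b), the second inequality in (22) gives monotonicity. Iterating (17) gives

$$J_k\le Ce^{-\rho^2k/10}+C\delta/\rho^2.$$

This is at most $C\varepsilon\rho$ once $k\ge10\rho^{-2}\log(1/(\varepsilon\rho))$. From then on, the first inequality in (22) gives geometric growth. Hence $T\le C\rho^{-2}\log(e/\rho)$.

*Stage 2.* Fix a large integer $N$. For small $\delta$, (15) shows that $\Phi_k\ge w/2$ for $T\le k\le T+N$, and that the sum of $P_k^2$ over these indices is bounded. So some $k\in(T,T+N]$ has $P_k\le CN^{-1/2}$. By (16), $\hat x^k$ is then within $C(N^{-1/2}+\delta)$ of $x$ or $-x$.

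We have $x^k=\zeta^{k-1}+p^{k-1}+O(\delta)$ and $\|\zeta^{k-1}\|\ge2/\pi$. Therefore $\hat x^{k-1}$ obeys a bound of the same form, with the same sign. The same is then true of $\zeta^{k-1}$ and $\zeta^k$, and hence of $x^k$ and $x^{k+1}$. For large $N$ and small $\varepsilon$, Theorem 1(i) applies to this pair. Lemma 2 gives the probabilities. ∎

### 3.3. Spurious Fixed Points

**Theorem 4.** (Sharpness). *There are absolute constants $c,C$ with the following property. Let $\alpha>0$, $2\le s\le n/4$, and $m\ge C_\alpha L\log^9n$, where $C_\alpha$ depends only on $\alpha$. Put $t=c\,(L/(\alpha^2m))^{1/6}$ and*

$$x=t\mathbf e_1+\sqrt{\frac{1-t^2}{s-1}}\,(\mathbf e_2+\dots+\mathbf e_s).$$

*With probability at least $1-C/n$, there is $z\in\Sigma_s$ with*

$$t/2\le\operatorname{cor}(z)\le t<1,\qquad\big|\|z\|-2/\pi\big|\le t,$$

*such that Algorithm 1 with stepsize $\alpha$, any momentum, and $x^0=x^1=z$ stays at $z$ forever.*

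For any $Q>1$, this start meets the norm condition of Theorem 3 once $m/L$ is large. So the exponent in Theorem 3(b) is optimal, and (8) cannot be dropped from Theorem 3(a).

**Proof of Theorem 4.** Put $\delta=\sqrt{C_0L/m}$ and define $t$ by $\delta=Kt^3$, where $K$ will be an absolute multiple of $\alpha$. Taking $C_\alpha$ large makes $t$ and $(Kt)^{1/3}\sqrt{\log n}$ as small as needed. All other constants are absolute. Lemma 2 fails with probability at most $e^{-L}\le1/n$. We use $\mathcal E(\delta)$ in the deterministic estimates, but never condition on it.

Write $r(z)=y\odot\operatorname{sgn}(Az)-Az$. Then

$$A^Tr(z)=F(z)-z+N(z),\qquad N(z)=M^\circ(x,z)x-(A^TA-I)z,\tag{23}$$

and $\|N(z)\|_*\le3\delta$ for $z\in\Sigma_s$ with $0<\|z\|\le2$.

*Step 1: a wrong support.* Let $z^\circ=h(t)\mathbf e_1$ and $r^\circ=r(z^\circ)$. Then $\|r^\circ\|\ge\|y\|-\|Az^\circ\|\ge1/4$. For $j>s$, put $\xi_j=\langle A_j,r^\circ\rangle=N(z^\circ)_j$. Given the first $s$ columns, these are independent centered Gaussians of variance $\|r^\circ\|^2/m$.

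Let $I$ index the $s-1$ largest $|\xi_j|$, and put $S=\{1\}\cup I$. For small $c$, a standard Gaussian exceeds $c\sqrt{\log(en/s)}$ in modulus with probability at least $\frac43\sqrt{s/n}$. The expected number of such indices is thus at least $\sqrt{ns}\ge2s$. By Chernoff's bound, with probability at least $1-C/n$,

$$\min_{j\in I}|\xi_j|\ge c\delta/\sqrt s.\tag{24}$$

*Step 2: a minimizer on $S$.* Let $z$ minimize $\|y-|Az|\|$ over vectors supported in $S$. For every $\epsilon\in\{\pm1\}^m$ with $\epsilon\odot Az=|Az|$, the vector $z$ is the least-squares solution on $S$ for the data $y\odot\epsilon$. Hence there are almost surely finitely many minimizers. If $(Az)_i=0$, comparing the two choices of $\epsilon_i$ gives $y_i(a_i)_S=0$, which has probability zero. Therefore $z\ne0$ and

$$(A^Tr(z))_S=0,\qquad\|z\|\le2,\qquad\|r(z)\|\le2.\tag{25}$$

Choose $z$ uniformly at random among the minimizers with $z_1\ge0$, and put $\varrho=\operatorname{cor}(z)=t\hat z_1\le t$.

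The squared loss at $z$ is $\|y\|^2+\|z\|^2-2\|z\|h(\varrho)+O(\delta)$. Comparison with $z^\circ$ gives $h(t)^2-h(\varrho)^2\le C\delta$. By Lemma 1, $t^2-\varrho^2\le C\delta\le t^2/2$. Taking the inner product of (23) with $\hat z$ gives

$$\|z\|=h(\varrho)+O(\delta)=h(t)+O(\delta).$$

This proves the claims on the correlation and the norm, and shows that $z_1\ge1/4$.

Write $F(z)=h'(\varrho)x+bz$. By (23) and (25), $(1-b)z=h'(\varrho)t\,\mathbf e_1+N(z)_S$. The first coordinate shows that $\Gamma=1/(1-b)$ lies between $c/t^2$ and $C/t^2$. Thus $z_I=\Gamma N(z)_I$ and

$$\|z-z^\circ\|\le\Delta:=C\delta/t^2=CKt.$$

Apply (3) with this deterministic $\Delta$. It gives

$$\|z_I-\Gamma\xi_I\|\le2\Gamma\delta\Delta^{1/3}.$$

In view of (24), we may write $z_I=\Gamma'\xi_I+z^\perp$, where $\Gamma'\ge\Gamma/2$, $z^\perp\perp\xi_I$, and $\|z^\perp\|\le2\Gamma\delta\Delta^{1/3}$.

*Step 3: every entry on $S$ is large.* Condition on the first $s$ columns and on all the $\xi_j$. The columns indexed by $I$ then form the matrix $r^\circ\xi_I^T/\|r^\circ\|^2$ plus a matrix with i.i.d. centered Gaussian columns orthogonal to $r^\circ$. Its law is invariant under right multiplication by any orthogonal map of $\mathbb R^I$ that fixes $\xi_I$. The set of minimizers transforms accordingly.

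So $z^\perp$ is rotationally invariant in a subspace of dimension $s-2$, and it vanishes when $s=2$. By concentration on the sphere, with probability at least $1-C/n$,

$$\|z^\perp\|_\infty\le C\sqrt{(\log n)/s}\;\|z^\perp\|.$$

Since $\Delta^{1/3}\sqrt{\log n}$ is small, (24) and $z_1\ge1/4$ now give

$$\min_{j\in S}|z_j|\ge c\Gamma\delta/\sqrt s\ge c_2Kt/\sqrt s.\tag{26}$$

*Step 4: every gradient entry outside $S$ is small.* Let $j>s$ with $j\notin I$. The component of $A_j$ orthogonal to $r^\circ$ is conditionally independent of $r(z)$. A Gaussian tail bound and a union bound give

$$|\langle A_j,r(z)\rangle|\le8|\xi_j|+C\sqrt{(\log n)/m}\le C\sqrt{(\log n)/m}$$

for all such $j$, with probability at least $1-C/n$.

Now let $2\le j\le s$, and let $\bar A$ be the average of $A_2,\dots,A_s$. The construction of $z$ and $r(z)$ uses these columns only through $\bar A$. Hence $A_j-\bar A$ is independent of $r(z)$, and the same bound holds for $\langle A_j-\bar A,r(z)\rangle$. Averaging (23) over these indices gives $|\langle\bar A,r(z)\rangle|\le(t+3\delta)/\sqrt{s-1}$.

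Finally, $\sqrt{(\log n)/m}\le Kt^3\sqrt{(\log n)/s}\le t/\sqrt s$. We conclude that

$$\max_{j\notin S}|\langle A_j,r(z)\rangle|\le C_2t/\sqrt s.\tag{27}$$

Take $K=2C_2\alpha/c_2$. If $x^{k-1}=x^k=z$, then $u^k=z+\alpha A^Tr(z)$. By (25)–(27), its $s$ largest entries in modulus are exactly those in $S$. Thus $S_{k+1}=S$, and (25) gives $x^{k+1}=z$. ∎

## 4. Conclusions

For noiseless real Gaussian measurements, SPR-HBHTP converges locally for every stepsize and momentum. Under the support condition (8), and for starts of bounded relative norm, it recovers the signal from a correlation of order $\sqrt{L/m}$. This holds for constant parameters satisfying (13), and with any prescribed probability below one for arbitrary parameters under small random perturbations. Without (8), the threshold in the region (13) has order $(L/m)^{1/6}$ in the regime of Theorem 4.

Two questions remain open. The first is the exact set of constant parameters for which Theorem 3 holds; the constant 6 in (13) has not been optimized. The second is whether the exponent 2 in Theorems 2 and 3(a) is optimal. Every $s$-sparse signal has a coordinate vector that satisfies (8) and has correlation at least $s^{-1/2}$ with it. A smaller exponent would therefore beat the quadratic dependence on $s$ of the known initializations, simply by trying all $n$ coordinate starts.
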